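\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Derivation of the Eigenvalues and Convergence Rate of Periodic Gossip on a One-Dimensional Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic gossip on a line of $n$ sensors is governed by a perturbed pentadiagonal matrix. Kouachi, Dhuli and Singh found the eigenvalues of a three-parameter family of such matrices through a long chain of determinant recurrences. We derive their theorem from one identity. After its coordinates are suitably ordered, each discrete Fourier vector is mapped to a combination of itself and its conjugate, so the only determinant to be evaluated has order two. The proof covers every $n\ge3$, odd and even together, and all complex parameters, and it gives the algebraic multiplicities. Like the original proof, it uses the corner condition $d=b+c$, which gossip matrices satisfy. We show that this condition is necessary when $b\ne0$. We then recover the convergence rate for every gossip weight $0<w<1$, the known optimal weight, and the rate of the expected state when links fail independently.
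\end{abstract}

\section{Introduction}

In a gossip algorithm, the nodes of a network approach the average of their initial values through exchanges between pairs of neighbors. When the exchanges follow a periodic schedule, one period is described by a fixed matrix, and its eigenvalues determine the speed of convergence. On a tree, the order of the edges within a period does not affect this speed \cite{aym}. On a one-dimensional lattice one may therefore alternate between the odd and the even edges, which gives a nonsymmetric pentadiagonal matrix.

Kouachi, Dhuli and Singh \cite{kds} determined the eigenvalues of a family containing these matrices. This is their main result \cite[Theorem 4]{kds}, and their convergence rates are deduced from it. The proof first solves a recurrence for the determinant of an unperturbed matrix. It then restores the corner entries in three stages, with separate trigonometric calculations for odd and even $n$. We know of no other published proof of the theorem in this generality.

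For the gossip matrices there is earlier work. Xu and Lau \cite{xl} studied the same iteration in load balancing, under the name generalized dimension exchange. They found the optimal weight for rings and chains with the help of block circulant matrices. The gossip eigenvalues can also be reached through Young's theory of successive over-relaxation \cite{young}, or through the spectral theorem for products of two reflections \cite{szegedy}. Remark~\ref{rem:compare} compares these routes with ours.

The tools used here are classical. Pairing a Fourier mode with its conjugate is the usual construction of the representations of a dihedral group \cite[Section 5.3]{serre}. Diaconis, Holmes and Neal \cite{dhn} used this pairing to diagonalize a nonreversible Markov chain. The ordering $1,\zeta^{-1},\zeta,\zeta^{-2},\zeta^2,\dots$ of the powers is familiar from the five-diagonal matrices of Cantero, Moral and Vel\'azquez \cite{cmv}. Our observation is that, with this ordering, the pairing applies directly to the matrices of \cite{kds}, corners included. None of the cited results is needed in our proofs.

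\subsection{Main Contributions}

\noindent(1) We give a short, self-contained proof of \cite[Theorem 4]{kds}, with multiplicities, for all $n\ge3$ and all complex $b,c,e$ with $d=b+c$.

\noindent(2) We determine exactly when the formula survives for other values of $d$. It never does if $b\neq0$.

\noindent(3) We deduce the convergence rate for $0<w<1$, including the weights at which the leading eigenvalues below $1$ in modulus are not real, and the rate of the expected state under independent link failures.

\subsection{Organization}

Sections II and III describe the algorithm and its matrix. Section IV states and proves the main theorem, and can be read on its own. Sections V and VI give the convergence rates, and Section VII lists some numerical values.

\section{Review of Periodic Gossip}

Node $j$ holds a number $x_j$. An exchange with weight $w\in(0,1)$ between neighbors $i$ and $j$ is the update
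\[
(x_i,x_j)\longmapsto\big((1-w)x_i+wx_j,\; wx_i+(1-w)x_j\big).
\]
Average gossip is the case $w=\frac12$. One period of the schedule multiplies the state by a doubly stochastic matrix $W$. Remove one copy of $1$ from the eigenvalues of $W$, and let $\rho$ be the largest modulus of those that remain. The convergence rate is the spectral gap $R=1-\rho$.

\section{The Gossip Matrix of a One-Dimensional Lattice}

Place the nodes $1,\dots,n$ on a line, with $n\ge3$. Let $P$ be the permutation matrix that swaps the pairs $(1,2),(3,4),\dots$, and let $Q$ be the one that swaps $(2,3),(4,5),\dots$. Unpaired nodes are fixed. A period consists of the exchanges along $Q$ followed by those along $P$, so
\begin{equation}\label{eq:W}
W=\big((1-w)I+wP\big)\big((1-w)I+wQ\big)=(1-w)^2I+w(1-w)(P+Q)+w^2PQ.
\end{equation}
The opposite order gives the transpose of $W$, which has the same eigenvalues.

\section{Explicit Eigenvalues of Perturbed Pentadiagonal Matrices Using Roots of Unity}

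For $n\ge3$ and $b,c,d,e\in\mathbb C$, let $A_n$ be the following $n\times n$ matrix.
\begin{itemize}
\item The diagonal entries are $e$, except that the first and the last are $e+b$.
\item The entries next to the diagonal are $b$, except for two that are $d$. One is at $(2,1)$. The other is at $(n,n-1)$ for odd $n$ and at $(n-1,n)$ for even $n$.
\item The entries at $(j,j+2)$ with $j$ odd, and at $(j,j-2)$ with $j$ even, are $c$. All remaining entries are $0$.
\end{itemize}
For example,
\[
A_5=\begin{pmatrix}
e+b&b&c&0&0\\ d&e&b&0&0\\ 0&b&e&b&c\\ 0&c&b&e&b\\ 0&0&0&d&e+b
\end{pmatrix},\qquad
A_6=\begin{pmatrix}
e+b&b&c&0&0&0\\ d&e&b&0&0&0\\ 0&b&e&b&c&0\\ 0&c&b&e&b&0\\ 0&0&0&b&e&d\\ 0&0&0&c&b&e+b
\end{pmatrix}.
\]
These are the matrices (12) and (13) of \cite{kds} with $\alpha=\beta=-b$, the case treated by its Theorem 4. The condition $d=b+c$ is left out of the statement there, but is imposed in the proof for both parities. Write
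\[
Y=e-\lambda,\qquad q(\theta)=Y^2-2(cY-b^2)\cos\theta-(2b^2-c^2).
\]

\begin{theorem}[{\cite[Theorem 4]{kds}}]\label{thm:main}
Let $n\ge3$, let $b,c,e\in\mathbb C$, and let $d=b+c$. Then
\begin{equation}\label{eq:main}
\det(A_n-\lambda I)=
\begin{cases}
\displaystyle (Y+2b+c)\prod_{k=0}^{m-1}q\Big(\frac{(2k+1)\pi}{2m+1}\Big), & n=2m+1,\\[3ex]
\displaystyle (Y+2b+c)(Y-c)\prod_{k=1}^{m-1}q\Big(\frac{k\pi}{m}\Big), & n=2m.
\end{cases}
\end{equation}
Thus the eigenvalues of $A_n$, with multiplicity, are the numbers $e-Y$, where $Y$ runs through the roots of these factors.
\end{theorem}

\begin{IEEEproof}
Since $d=b+c$, all rows of $A_n$ follow one rule:
\begin{equation}\label{eq:row}
(A_nx)_j=e\,x_j+b\,(x_{j-1}+x_{j+1})+c\,x_{j\pm2}.
\end{equation}
Here the sign is $+$ for odd $j$ and $-$ for even $j$, and indices outside $1,\dots,n$ are reflected:
\begin{equation}\label{eq:reflect}
x_0=x_1,\qquad x_{n+1}=x_n,\qquad x_{n+2}=x_{n-1}.
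\end{equation}

For $\zeta^n=1$, put $x_{2t}=\zeta^{-t}$ and $x_{2t+1}=\zeta^{t}$ for all integers $t$, and let
\[
v(\zeta)=(x_1,\dots,x_n)^{T}=(1,\zeta^{-1},\zeta,\zeta^{-2},\zeta^{2},\dots)^{T}.
\]
This sequence obeys \eqref{eq:reflect}, because $x_0=x_1=1$ and $x_{2n+1-2t}=\zeta^{n-t}=x_{2t}$ for every $t$. It also satisfies $x_{j\pm2}=\zeta x_j$ and $x_{j-1}+x_{j+1}=(1+\zeta^{-1})x_j^{-1}$. Hence \eqref{eq:row} gives
\begin{equation}\label{eq:key}
A_n\,v(\zeta)=(e+c\zeta)\,v(\zeta)+b\,(1+\zeta^{-1})\,v(\zeta^{-1}).
\end{equation}

The exponents in $v(\zeta)$ are $n$ consecutive integers. So the $n$ vectors $v(\zeta)$ are the discrete Fourier basis with its coordinates permuted, and by \eqref{eq:key} the matrix $A_n-\lambda I$ is block diagonal in this basis. The root $\zeta=1$ gives the $1\times1$ block $Y+2b+c$. The root $\zeta=-1$, present when $n$ is even, gives $Y-c$. The other roots form pairs $\zeta^{\pm1}=\exp(\pm2\pi\mathrm{i}l/n)$ with $0<l<n/2$, and each pair gives a block with determinant
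\[
\begin{vmatrix}Y+c\zeta& b(1+\zeta)\\ b(1+\zeta^{-1})&Y+c\zeta^{-1}\end{vmatrix}
=Y^2+(cY-b^2)(\zeta+\zeta^{-1})+c^2-2b^2
=q\Big(\pi-\frac{2\pi l}{n}\Big).
\]
Multiplying these factors and putting $k=m-l$ yields \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}[The corner condition]
For arbitrary $d$,
\[
\operatorname{tr}A_n^2=(n-2)e^2+2(e+b)^2+2(n-3)b^2+4bd,
\]
whereas the right side of \eqref{eq:main} does not involve $d$. If $b\ne0$, then \eqref{eq:main} can therefore hold for only one value of $d$, namely $b+c$. If $b=0$, then $A_n-eI$ is the weighted matrix of the cycle $1\to3\to5\to\cdots\to4\to2\to1$, and $\det(A_n-\lambda I)=Y^n+(-1)^{n-1}c^{n-2}d^2$. Comparing with the case $d=c$ shows that \eqref{eq:main} then holds exactly when $c^{n-2}d^2=c^n$. So Theorem~\ref{thm:main} and this remark cover every case in which the formula is true.
\end{remark}

\begin{remark}[Comparison with other routes]\label{rem:compare}
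One can unfold the line into a ring of $2n$ nodes and diagonalize a block circulant matrix. One must then decide which eigenvalues of the ring belong to the line, and with what multiplicity. Alternatively, one can pass to the differences $x_{j+1}-x_j$ and apply Young's relation \cite{young}, or apply the two-reflection theorem \cite{szegedy} to $P$ and $Q$. Each of these needs a general theorem, the spectrum of an auxiliary matrix, and a count of the exceptional eigenvalues. The proof above needs none of these steps, because \eqref{eq:key} acts on a basis of $\mathbb C^n$ itself. It also never divides by a parameter, so repeated eigenvalues and degenerate parameters require no extra argument.
\end{remark}

\section{Formulas for the Convergence Rate}

With the convention \eqref{eq:reflect}, we have $((P+Q)x)_j=x_{j-1}+x_{j+1}$ and $(PQx)_j=x_{j\pm2}$. Comparing \eqref{eq:W} with \eqref{eq:row} shows that $W=A_n$ for
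\begin{equation}\label{eq:par}
e=(1-w)^2,\qquad b=w(1-w),\qquad c=w^2,\qquad d=b+c=w.
\end{equation}
Put
\[
\mu=\cos\frac{\pi}{n}=\sin\frac{(n-2)\pi}{2n},\qquad w_*=\frac1{1+\sin(\pi/n)}.
\]
The first line of \eqref{eq:rate} below corresponds to the second eigenvalue computed in \cite[Section V]{kds}. The optimal weight goes back to \cite{xl}.

\begin{theorem}\label{thm:rate}
For $n\ge3$ and $0<w<1$,
\begin{equation}\label{eq:rate}
R=\begin{cases}
1-\Big(w\mu+\sqrt{w^2\mu^2+1-2w}\Big)^2, & w\le w_*,\\[1ex]
2(1-w), & w\ge w_*.
\end{cases}
\end{equation}
The rate is strictly increasing on $(0,w_*]$ and is largest at $w=w_*$. For average gossip, $R=\sin^2(\pi/n)$.
\end{theorem}

\begin{IEEEproof}
Under \eqref{eq:par}, the linear factors in \eqref{eq:main} give the eigenvalue $1$ and, for even $n$, the eigenvalue $1-2w$. Since $ce=b^2$, the quadratic factors are
\[
\lambda^2-2(1-2w+2w^2s^2)\lambda+(1-2w)^2,\qquad s=\cos\frac{\pi l}{n},\quad 0<l<\frac n2.
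\]
Their roots are $\big(ws\pm\sqrt{D(s)}\big)^2$, where $D(s)=w^2s^2+1-2w$. Let $g(s)$ be the larger of the two moduli. The product of the roots is $(1-2w)^2$, so $g(s)\ge|1-2w|$. Equality holds where $D(s)\le0$, since the roots are then conjugate. Where $D(s)\ge0$, the function $g(s)=\big(ws+\sqrt{D(s)}\big)^2$ is increasing. As $D$ increases with $s>0$, the function $g$ is nondecreasing, and so $\rho=g(\mu)$. Finally,
\[
D(\mu)=(1-w)^2-w^2\sin^2(\pi/n)
\]
is nonnegative exactly when $w\le w_*$, and $w_*>\frac12$. This proves \eqref{eq:rate}.

For $w<w_*$, the derivative of $w\mu+\sqrt{D(\mu)}$ with respect to $w$ is $\mu-(1-w\mu^2)/\sqrt{D(\mu)}$. It is negative, because $1-w\mu^2>0$ and $(1-w\mu^2)^2-\mu^2D(\mu)=1-\mu^2>0$. Thus $R$ increases up to $w_*$, and by \eqref{eq:rate} it decreases afterwards. Setting $w=\frac12$ gives $R=1-\mu^2$.
\end{IEEEproof}

\section{Convergence Rate Under Link Failures}

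Suppose that each exchange of average gossip fails with probability $p$, independently of all other exchanges, and that a failed exchange changes nothing.

\begin{corollary}
For $n\ge3$ and $0\le p<1$, the expected state evolves by the matrix $W$ with $w=(1-p)/2$. The convergence rate of this matrix is
\[
R=1-p-\frac{(1-p)^2}{2}\mu^2-\sqrt{\frac{(1-p)^4}{4}\mu^4+p(1-p)^2\mu^2},
\]
and it is strictly decreasing in $p$.
\end{corollary}

\begin{IEEEproof}
The expectation of one exchange is an exchange with weight $(1-p)/2$. By independence, the expectation of a product of exchanges is the product of their expectations. Since $(1-p)/2<w_*$, the first line of \eqref{eq:rate} applies with $1-2w=p$, and expanding the square gives the formula. Monotonicity follows from Theorem~\ref{thm:rate}.
\end{IEEEproof}

This agrees with the second eigenvalue found in \cite[Section VI]{kds}. In the rate printed there, the minus sign under the radical should be a plus.

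\section{Numerical Values}

Table~\ref{tab} evaluates \eqref{eq:rate} for several network sizes. In \cite{kds}, the weight $0.9$ is reported as the best for $n\ge16$. Over the whole interval $0<w<1$ the best weight is $w_*$, which tends to $1$. At $w_*$ the rate is asymptotic to $2\pi/n$, whereas for average gossip it is asymptotic to $\pi^2/n^2$.

\begin{table}[h]
\centering
\caption{Convergence Rates (Rounded)}\label{tab}
\begin{tabular}{|r|c|c|c|c|}
\hline
$n$ & $R$ at $w=0.5$ & $R$ at $w=0.9$ & $w_*$ & $R$ at $w_*$\\ \hline
10 & 0.0955 & 0.2 & 0.7639 & 0.472\\
20 & 0.0245 & 0.2 & 0.8647 & 0.271\\
100 & $9.87\times10^{-4}$ & $9.03\times10^{-3}$ & 0.9695 & 0.0609\\
1000 & $9.87\times10^{-6}$ & $8.88\times10^{-5}$ & 0.9969 & 0.00626\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

When $d=b+c$, the corner entries of the matrices of \cite{kds} express a reflection at each end of the lattice, and the reordered Fourier vectors respect both reflections. The eigenvalue theorem then reduces to the identity \eqref{eq:key} and one $2\times2$ determinant. The convergence rates for weighted gossip, and for the expected state under independent link failures, follow by substitution.

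\end{document}
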